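# A SHORT PROOF OF THE WORST-CASE BOUNDS FOR MACHINE ALLOCATION IN MANUFACTURING SYSTEMS

Claude

*Autonomous unpublished manuscript*

Frenk, Labbé, van Vliet and Zhang gave two greedy algorithms for minimizing a separable, convex, nondecreasing machine cost under a bound on a separable, convex, strictly decreasing work-in-process. They showed that the allocations returned have worst-case ratios 2 and 3/2. We derive both bounds from one short lemma, for every terminating run and with the convention that a feasible starting point is returned unchanged. A system of two queues shows that the ratio 2 is tight. With a stopping rule that the original description omits, three queues show that 3/2 is tight as well.

---

How many machines should each workstation of a plant receive if the work-in-process (WIP) must meet a target at the least investment cost? Boxma, Rinnooy Kan and van Vliet (1990) treated this question for open queueing networks by marginal analysis. Frenk et al. (1994) refined their method into two algorithms, **SA2** and **SA3**, with worst-case ratios 2 and 3/2. The purpose of this paper is to simplify the proof of these two results.

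The closest earlier work concerns the 0–1 min-knapsack problem, for which Csirik et al. (1991) obtained the same two ratios from a heuristic that goes back to Gens and Levner (1979). Related greedy rules were analyzed by Güntzer and Jungnickel (2000) and by Kothari, Parkes and Suri (2005). Carnes and Shmoys (2008) and, for nonlinear costs, Fielbaum, Morales and Verschae (2019) reach the ratio 2 with primal-dual algorithms, whose analysis uses a linear program strengthened by knapsack-cover inequalities.

The proof of Frenk et al. selects a critical workstation and compares a heuristic allocation with an optimal one by expanding their costs and WIP values into double sums. The ratio 3/2 then takes two cases, according to the cost of the critical server. We keep their choice of workstation. In place of the expansions we use a multiplier comparison, an idea due to Everett (1963) and Fox (1966). Our contribution is to apply it once, at the critical step, and to express the outcome in terms of the allocation from which **SA3** restarts. This allocation cuts the optimal investment into two parts, and *each part bounds the error of* **SA3**. The first part also bounds the error of **SA2**. Both ratios follow at once, without splitting on the cost of a server and without the optimum of any auxiliary problem. No lemma of Boxma et al. or Frenk et al. is used.

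Section 1 gives the model, and Section 2 the algorithms and the proofs of the bounds. Section 3 shows tightness, and Section 4 concludes.

## 1. SYSTEM ANALYSIS

There are $J$ workstations, and workstation $j$ needs at least $m_j^L$ servers. An *allocation* is an integer vector $m\ge m^L$. Vectors are compared componentwise, and $e_j$ is the $j$th unit vector. The cost and the WIP of an allocation are

$$F(m)=\sum_{j=1}^J F_j(m_j),\qquad L(m)=\sum_{j=1}^J v_jL_j(m_j).$$

Here $v_j>0$, each $F_j$ is convex and nondecreasing, and each $L_j$ is convex and strictly decreasing. In the manufacturing application, $L_j(m_j)$ is the mean number of products in an $M/M/m_j$ queue with arrival rate $\lambda_j$ and service rate $\mu_j$, and $m_j^L=\lfloor\lambda_j/\mu_j\rfloor+1$. This function has the required properties (Dyer and Proll 1977).

An allocation is *feasible* if $L(m)\le W_T$, where $W_T$ is the target. Adding servers preserves feasibility.

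### Problem SA

Minimize $F(m)$ over all feasible allocations $m$.

We assume that **SA** is feasible and write $c^*$ for an optimal allocation. For $i>m_j^L$, the $i$th server of workstation $j$ has *cost*, *saving* and *price*

$$\Delta F_j(i)=F_j(i)-F_j(i-1),\qquad \Delta L_j(i)=v_j\bigl(L_j(i-1)-L_j(i)\bigr),\qquad p_j(i)=\frac{\Delta F_j(i)}{\Delta L_j(i)}.$$

Convexity enters the proofs of the bounds only through

$$0\le p_j(i)\le p_j(i+1). \tag{1}$$

## 2. ALGORITHMS AND THEIR ANALYSIS

Algorithm **SA2** repeatedly tries a server of lowest price. If that server would meet the target, the algorithm records the resulting allocation, withdraws the server, and closes its workstation. We allow an arbitrary starting allocation $b$, because **SA3** needs this. Ties may be broken in any way.

### Algorithm SA2($b$)

*STEP 0.* If $b$ is feasible, return $b$. Otherwise set $x:=b$ and declare all workstations open.

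*STEP 1.* Select an open workstation $j$ with the smallest $p_j(x_j+1)$.

*STEP 2.* If $x+e_j$ is infeasible, set $x:=x+e_j$. Otherwise record the candidate $c^j:=x+e_j$, close $j$, and leave $x$ unchanged.

*STEP 3.* If $x$ can be made feasible by adding servers at open workstations, go to Step 1. Otherwise return a cheapest candidate.

Note that $x$ is always infeasible. We write $c^{SA2}$ for the output of **SA2**($m^L$). For each workstation $j$ that the run closes, let

$$b^j:=\text{the allocation } b \text{ with its } j\text{th component raised to } c^j_j .$$

Steps 0 and 3 settle two points that Frenk et al. do not discuss. Step 0 is implicit in their analysis, which applies the ratio 2 to starting points that may be feasible. In place of Step 3, they continue until all $J$ workstations are closed, which never happens if the open ones cannot reach the target. Whenever their run from an infeasible start ends, it coincides with the run above. Like theirs, our statements concern runs that end. We return to termination after Theorem 2.

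**Lemma 1.** *Let $b$ be infeasible and let $y\ge b$ be feasible. Then* **SA2**($b$) *closes a workstation $d$ for which $b^d\le y$ and*

$$F(c^d)-F(y)\le F(b^d)-F(b). \tag{2}$$

**Proof.** Call workstation $j$ *short* when $x_j<y_j$. This status does not change once $j$ is closed. While all short workstations are open, the run continues, because filling them up to $y$ makes $x$ feasible. Hence some workstation is closed while short. Let $d$ be the first, let $x$ be the current allocation in the pass that closes it, and put $r=p_d(x_d+1)$. At the start of this pass, all short workstations are open.

Adding the $i$th server to workstation $j$ changes $F+rL$ by $(p_j(i)-r)\Delta L_j(i)$. Move from $x$ to $y$ by removing the surplus servers and adding the missing ones, one at a time.

- A surplus server was selected earlier in the run, since $y\ge b$. Workstation $d$ was open then, so by Step 1 and (1) the server has price at most $r$.
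- A missing server belongs to a short, hence open, workstation. By Step 1 and (1) it has price at least $r$.

No move decreases $F+rL$, so

$$F(x)+rL(x)\le F(y)+rL(y).$$

Since $L(x)>W_T\ge L(y)$ and $r\ge0$, it follows that $F(x)\le F(y)$. Finally, $b_d\le x_d<y_d$ gives $b^d\le y$ and

$$F(c^d)-F(y)\le F(c^d)-F(x)=F_d(x_d+1)-F_d(x_d)\le F(b^d)-F(b).\qquad\blacksquare$$

**Theorem 1** (Frenk et al.). *The allocation returned by* **SA2** *satisfies*

$$F(c^{SA2})-F(m^L)\le 2\,\bigl(F(c^*)-F(m^L)\bigr),$$

*and the factor 2 cannot be lowered.*

**Proof.** For any allocation $b\le c^*$, the output $c$ of **SA2**($b$) satisfies

$$F(c)-F(c^*)\le F(c^*)-F(b). \tag{3}$$

This is clear if $b$ is feasible, as then $c=b$. Otherwise it follows from Lemma 1 with $y=c^*$, since $F(c)\le F(c^d)$ and $F(b^d)\le F(c^*)$. Taking $b=m^L$ gives the bound. Tightness is shown in Section 3. $\blacksquare$

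The second algorithm restarts the first from each of the allocations $b^j$. These restarts are the subproblems **SA**$_k$ of Frenk et al.

### Algorithm SA3

*STEP 1.* Run **SA2**($m^L$).

*STEP 2.* For each workstation $j$ closed in that run, run **SA2**($b^j$).

*STEP 3.* Return a cheapest output of all these runs, denoted by $c^{SA3}$.

**Theorem 2** (Frenk et al.). *The allocation returned by* **SA3** *satisfies*

$$F(c^{SA3})-F(m^L)\le \tfrac32\,\bigl(F(c^*)-F(m^L)\bigr).$$

**Proof.** If $m^L$ is feasible, the output is optimal. Otherwise take $d$ from Lemma 1 with $b=m^L$ and $y=c^*$. Inequality (2) for the first run and inequality (3) for the run from $b^d\le c^*$ give

$$\begin{aligned}
F(c^{SA3})-F(c^*)&\le F(b^d)-F(m^L),\\
F(c^{SA3})-F(c^*)&\le F(c^*)-F(b^d).
\end{aligned}$$

Their sum is $2\bigl(F(c^{SA3})-F(c^*)\bigr)\le F(c^*)-F(m^L)$, which is the assertion. $\blacksquare$

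We add a remark on termination, which the two proofs do not use. In the queueing model, $L_j$ decreases strictly to $\lambda_j/\mu_j$, so the test in Step 3 of **SA2** reads

$$\sum_{j\text{ closed}}v_jL_j(x_j)+\sum_{j\text{ open}}v_j\lambda_j/\mu_j<W_T .$$

If no $F_j$ is constant, every run in this model ends. Indeed, $p_j(i)\to\infty$ as $i\to\infty$, so in an endless run every workstation that stays open would receive infinitely many servers. Then $x$ would eventually dominate the feasible allocation whose existence Step 3 guarantees once the set of open workstations stops changing. This is impossible, since $x$ is infeasible.

## 3. WORST-CASE EXAMPLES

One family of queueing systems serves for both algorithms, with $J=2$ for **SA2** and $J=3$ for **SA3**. Let every workstation be an $M/M/m_j$ queue with $\lambda_j/\mu_j=1/2$. Then $m_j^L=1$, $L_j(1)=1$, $L_j(2)=8/15$, and $L_j>1/2$ throughout. Thus the second server lowers $L_j$ by $\delta=7/15$, and each later server lowers it by less than $1/30$.

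Let $0<\epsilon<1/2$. At workstation 1, take $v_1=1-\epsilon$ and $F_1(i)=(1-2\epsilon)(i-1)$. At the others, take $v_j=1$ and $F_j(i)=i-1$. Put

$$y=(1,2,\dots,2),\qquad W_T=L(y).$$

Then $F(m^L)=0$ and $0<F(c^*)\le F(y)=J-1$.

To meet the target, the servers added to $m^L$ must save $(J-1)\delta$. Each saves at most $\delta$, with equality only for the second servers of workstations $2,\dots,J$. Hence $y$ is the only feasible allocation with fewer than $J$ added servers, and every other feasible allocation costs at least $J(1-2\epsilon)$.

The algorithms miss $y$. A run that returns $y$ must start from some $b\le y$. The starting points in use differ from $m^L$ in at most $J-2$ components, so such a $b$ has at most $J-2$ added servers. Therefore both $b$ and $b+e_1$ are infeasible. Since

$$p_1(2)=\frac{1-2\epsilon}{(1-\epsilon)\delta}<\frac1\delta\le p_j(i)\qquad(j\ge2,\ i\ge2),$$

the run begins by adding a server to workstation 1, and all its candidates contain that server. None of them equals $y$.

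The performance ratio is thus at least $J(1-2\epsilon)/(J-1)$. As $\epsilon\to0$, this tends to 2 for **SA2** and to 3/2 for **SA3**.

For $J=2$ and small $\epsilon$, the allocation $(2,1)$ misses the target by only $\epsilon\delta$, so one more server at either workstation suffices and both workstations are closed. The tightness in Theorem 1 therefore holds under the original stopping rule too. The example for $J=3$, which goes beyond the claims of Frenk et al., does rely on the test in Step 3.

## 4. CONCLUSIONS AND SUGGESTIONS FOR FURTHER RESEARCH

Both worst-case bounds come from one fact: the error of a greedy run is at most the cost of raising its starting point to some $b^d$ that still lies below the optimum.

The same argument applies to deeper restarts, in the spirit of the partial enumeration of Sahni (1975). Let $A_1(b)$ be the output of **SA2**($b$). For $t\ge2$, let $A_t(b)$ be the cheapest of $A_1(b)$ and the allocations $A_{t-1}(b^j)$. For $b\le c^*$, the error $E=F(A_t(b))-F(c^*)$ satisfies

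$$tE\le F(c^*)-F(b).$$

This is (3) for $t=1$, and it is trivial for feasible $b$. Otherwise, add the bound $E\le F(b^d)-F(b)$ of Lemma 1 to the inductive bound $(t-1)E\le F(c^*)-F(b^d)$. Hence at most $1+J+\dots+J^{t-1}$ runs of **SA2**, provided they end, give the ratio $1+1/t$. Frenk et al. mention an approximation scheme without describing it. It would be interesting to know whether the ratio $1+1/t$ can be reached with substantially fewer greedy restarts.

## REFERENCES

BOXMA, O. J., A. H. G. RINNOOY KAN AND M. VAN VLIET. 1990. Machine Allocation Problems in Manufacturing Networks. *Eur. J. Opnl. Res.* **45,** 47–54.

CARNES, T., AND D. SHMOYS. 2008. Primal-Dual Schema for Capacitated Covering Problems. In *Integer Programming and Combinatorial Optimization*. Springer, Berlin, 288–302.

CSIRIK, J., J. B. G. FRENK, M. LABBÉ AND S. ZHANG. 1991. Heuristics for the 0–1 Min-Knapsack Problem. *Acta Cybernetica* **10,** 15–20.

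DYER, M. E., AND L. G. PROLL. 1977. On the Validity of Marginal Analysis for Allocating Servers in *M/M/c* Queues. *Mgmt. Sci.* **23,** 1019–1022.

EVERETT, H. 1963. Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources. *Opns. Res.* **11,** 399–417.

FIELBAUM, A., I. MORALES AND J. VERSCHAE. 2019. A Water-Filling Primal-Dual Algorithm for Approximating Non-Linear Covering Problems. arXiv:1912.12151.

FOX, B. 1966. Discrete Optimization via Marginal Analysis. *Mgmt. Sci.* **13,** 210–216.

FRENK, H., M. LABBÉ, M. VAN VLIET AND S. ZHANG. 1994. Improved Algorithms for Machine Allocation in Manufacturing Systems. *Opns. Res.* **42,** 523–530.

GENS, G., AND E. LEVNER. 1979. Computational Complexity of Approximation Algorithms for Combinatorial Problems. In *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science **74.** Springer, Berlin, 292–300.

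GÜNTZER, M., AND D. JUNGNICKEL. 2000. Approximate Minimization Algorithms for the 0/1 Knapsack and Subset-Sum Problem. *Opns. Res. Letts.* **26,** 55–66.

KOTHARI, A., D. C. PARKES AND S. SURI. 2005. Approximately-Strategyproof and Tractable Multi-Unit Auctions. *Decision Support Systems* **39,** 105–121.

SAHNI, S. 1975. Approximate Algorithms for the 0/1 Knapsack Problem. *J. ACM* **22,** 115–124.
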